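# When Local Optimism Helps in Scale-Free Bandits, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale-free policy `EL-F` of Gupta, Sethi and Agrawal (2026) forces $g(t)$ pulls of each arm and otherwise follows an empirical-likelihood index of fixed radius $C$. Its known rates are the same for every radius, including the greedy choice $C=0$, and its authors ask when and by how much a positive radius helps. We answer this for schedules of polylogarithmic growth. On light-tailed instances satisfying a Cramér condition, the runner-up arm is played $x$ times with probability $\exp(-Ig(x)-\sqrt{2CVg(x)}+O(\log g(x)))$, for explicit $I$ and $V$. For two such arms, a larger radius makes the regret stochastically smaller at every large horizon. The order reverses for bounded, overlapping arms when the best arm's rewards stay strictly above its rival's mean, under a mild endpoint condition. Against a deterministic rival, no policy that keeps the exploration budget as reliably has a better second-order term. The radius also acts on expected regret at first order. Worst-case regret for bounded rewards is of order $e^{-C}T/\sqrt{g(T)}$, with an exact constant for two arms. If the best arm has a left tail of index $\alpha$, regret is nearly linear, and the radius multiplies it asymptotically by $w^\alpha$, where $w\le1$ solves $w-1-\log w=C$.

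## 1 Introduction

In a stochastic bandit, a learner repeatedly pulls one of $K$ arms with unknown reward laws $P_1,\dots,P_K$ and means $\mu_1\ge\dots\ge\mu_K$. Let $\Delta_i=\mu_1-\mu_i$, and let $N_i(t)$ count the pulls of arm $i$ before round $t$. The pseudo-regret is $R(T)=\sum_i\Delta_iN_i(T+1)$.

Logarithmic expected regret is attainable in suitably restricted models (Lai and Robbins, 1985). It is impossible over all bounded or all light-tailed laws, although on these classes any slightly larger rate can be attained (Ashutosh et al., 2021; Hadiji and Stoltz, 2023). Policies that do so without knowing scales or tail parameters are called *scale-free*.

The simplest is $g$-Forcing (Cowan and Katehakis, 2020), which keeps every pull count above a schedule $g(t)$ and is otherwise greedy. Gupta, Sethi and Agrawal (2026), henceforth GSA, replace its sample mean by an empirical-likelihood (EL) index of fixed radius $C$. For the resulting policy, `EL-F`, they prove almost-sure, expected-regret and tail bounds, and they find the optimal first-order tail exponent for two Gaussian arms.

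None of these rates depends on $C$, yet in their experiments a positive radius removes most of the bad runs. Their only comparison result concerns two arms with a deterministic suboptimal arm, and it does not quantify the gain. They single out the following question.

> On which instances does a fixed amount of optimism improve forced exploration, and how large is the improvement?

We answer it by reducing large regret to a question about one arm: how low does the best arm's index fall after its first $g$ samples? This minimum can be driven by a diffusive fluctuation, a single outlier or a large deviation. The radius acts differently in each case.

**Contributions.**

- *Worst-case regret.* For bounded rewards, it is of order $e^{-C}T/\sqrt{g(T)}$ with universal constants. For two arms we find the exact constant (Theorem 5.1).
- *Heavy tails.* We find the exact asymptotic expected regret when the best arm has a regularly varying left tail. GSA suggest `EL-F` as a candidate for heavy-tailed rewards. It is not consistent there for any fixed radius (Theorem 5.2).
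- *Regret tails.* We give a two-term expansion for $K$ light-tailed arms, uniformly from the forced budget up to linear regret (Theorem 6.1).
- *When optimism helps.* For two arms, the regret is eventually stochastically monotone in $C$. Under our regularity conditions, the direction depends only on whether the best arm can return less than its rival's mean (Corollary 6.2 and Theorem 6.3).
- *Optimality.* Against a deterministic rival, the second-order term is the best possible among all policies that keep the budget with the same probability (Theorem 6.4).

| Setting | Quantity | Effect of radius $C$ relative to greedy |
|---|---|---|
| Bounded rewards, worst case | $\mathbb E R(T)$ | factor of order $e^{-C}$ |
| Left tail of index $\alpha$ | $\mathbb E R(T)$ | factor $w^\alpha$ |
| Light tails, $P_1(X<\mu_2)>0$ | tail at $x$ pulls | factor $e^{-(1+o(1))\sqrt{2CVg(x)}}$ |
| Bounded, $\operatorname{ess\,inf}P_1>\mu_2$ | tail at $x$ pulls | factor $e^{+(1+o(1))\sqrt{2CV'x}}$ |

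*Table 1: Effect of the radius at large horizons. The theorems give the precise hypotheses.*

**Organization.** Section 2 defines the policy and bounds its bonus. Section 3 explains why a pathwise comparison is misleading, and Section 4 gives the reduction that replaces it. Section 5 treats expected regret and Section 6 treats tails. Appendix A discusses related work, and Appendix B contains the full proofs.

## 2 Preliminaries

**Bandit conventions.** The $s$-th pull of arm $i$ returns $X_{i,s}\sim P_i$, and all these variables are independent. We write $\hat m_{i,n}$ for the mean of the first $n$ rewards of arm $i$, and $A_t$ for the arm pulled in round $t$. Policies are anytime and may be randomized. A law is *light-tailed* if its moment generating function is finite near zero.

**Schedules.** Throughout, $g:[1,\infty)\to(0,\infty)$ is non-decreasing and unbounded, and $g(t)/(\log t)^\beta$ is eventually non-increasing for some $\beta>0$. This covers $\log\log t$, $\log t$, and both schedules in GSA's experiments. It implies $g(t)=O(\log^\beta t)$ and

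$$g(s)\ge \frac st\,g(t)\ \text{ for all large } s\le t,\qquad g\big(t/\log^b t\big)\sim g(t)\ \text{ for every } b>0. \tag{1}$$

We put $n_T=\lceil g(T)\rceil$.

**The policy.** Fix $C\ge0$ and put $z=\sqrt{2C}$. The EL index of $x_1,\dots,x_n$ is

$$U=\max\Big\{\frac1n\sum_s q_sx_s:\ q_s>0,\ \sum_sq_s=n,\ -\sum_s\log q_s\le C\Big\}.$$

Let $U_{i,n}$ be the index of the first $n$ rewards of arm $i$. If $\min_iN_i(t)<g(t)$, round $t$ is *forced*, and `EL-F` pulls a least-sampled arm. Otherwise it is an *index round*, and `EL-F` maximizes $U_{i,N_i(t)}$. Ties are broken arbitrarily. A superscript, as in $R^C(T)$, indicates the radius.

**The bonus.** Let $w\le1\le\bar w$ be the roots of $q-1-\log q=C$.

**Lemma 2.1.** *Let $x_1,\dots,x_n$ have mean $\hat m$, variance $\hat\sigma^2$ and index $U$. Put $B=n(U-\hat m)$.*

*(a) (GSA, Lemma 5.2.) $0\le B\le z\hat\sigma\sqrt n+2C(\max_sx_s-\hat m)$.*

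*(b) If $v$ is the variance of the sample after clipping it to an interval of length $\ell$, then $B\ge z\sqrt{nv}-2C\ell$.*

*(c) All feasible weights satisfy $q_s\ge w$ and $\sum_s(q_s-1)^2\le\bar w^2z^2$.*

The proof is in Appendix B.1. For samples in an interval of length $\ell$, parts (a) and (b) give

$$|B-z\hat\sigma\sqrt n|\le2C\ell. \tag{2}$$

For any sample and any $\mu$, part (c) and the Cauchy–Schwarz inequality give

$$n(U-\mu)\le\sum_s(x_s-\mu)+\bar wz\Big(\sum_s(x_s-\mu)^2\Big)^{1/2}. \tag{3}$$

**Notation.** $\Phi$ is the standard normal distribution function. Limits are taken with $C$, $K$ and $g$ fixed. Positive constants $A,c$ may change from line to line. Unless called uniform or universal, they may depend on the instance.

## 3 A false start: comparing runs path by path

GSA's Lemma 4.2 runs two radii on the same rewards when one of two arms is deterministic. It shows that optimism gives the random arm at least as many pulls. The argument does not use which arm is better. So optimism helps pathwise if the best arm is the random one, and hurts pathwise if it is the deterministic one.

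Since the index exceeds the sample mean by about $z\sigma/\sqrt n$, one might conclude that optimism helps when the best arm is the noisier one, and cancels when the variances agree. This is false. In a bad run the rival has some large number $x$ of samples, while the best arm has only about $g(x)$. The rival's bonus is then negligible, and its variance does not appear in Theorem 6.1.

## 4 Reduction to a Single Arm

Define the *floor* of arm $i$ after $r$ samples by

$$\Gamma_i(r)=\inf_{k\ge r}U_{i,k}.$$

Floors of different arms are independent, and they do not depend on the order of the pulls.

**Lemma 4.1.** *The following hold on every run of* `EL-F`.

*(a) If arm $i$ is pulled in round $t$ with $N_i(t)=k\ge g(t)$, then $U_{i,k}\ge\Gamma_j(g(t))$ for all $j$.*

*(b) If $k\ge g(t_0)$ and $U_{i,k}<\Gamma_j(g(k))$ for some $j$, then $N_i(t_0+1)\le k$.*

*(c) Let $T_0\ge1$ and $\varepsilon>0$. Then $\mu_{A_t}+\varepsilon\ge\max_j\Gamma_j(g(T_0))$ in all rounds $t\le T$, with at most the following number of exceptions:*

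$$T_0+Kn_T+\sum_i\sum_{k\le T}\mathbf 1\{U_{i,k}>\mu_i+\varepsilon\}.$$

*Proof.* In (a) the round cannot be forced. Hence $N_j(t)\ge g(t)$ for all $j$, and arm $i$ has the largest index. For (b), a $(k+1)$-th pull in a round $t\le t_0$ would have $t>k$, which contradicts (a). For (c), discard the rounds before $T_0$, the forced rounds, and the pulls of an arm $i$ made while its index exceeds $\mu_i+\varepsilon$. Apply (a) to the rest. ∎

## 5 Expected Regret Analysis

Let $\mathcal R_K(T)$ be the supremum of $\mathbb ER(T)$ under `EL-F` over all $K$-armed instances with rewards in $[0,1]$. The policy is invariant under increasing affine maps, so for any other range the supremum is multiplied by the length of that range. For a standard Brownian motion $W$, define

$$M_C=\sup_{s\ge1}\frac{W(s)-\sqrt{2Cs}}{s},\qquad\kappa(C)=\sup_{\delta>0}\ \delta\,\mathbb P(M_C\ge\delta).$$

**Theorem 5.1 (Worst-case regret).** *For every $K\ge2$,*

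$$\frac{\kappa(C)}2\le\liminf_{T\to\infty}\frac{\mathcal R_K(T)}{T/\sqrt{g(T)}}\le\limsup_{T\to\infty}\frac{\mathcal R_K(T)}{T/\sqrt{g(T)}}\le\frac{\mathbb EM_C}2 .$$

*For $K=2$ the limit exists and equals $\kappa(C)/2$. The function $\kappa$ is strictly decreasing, and there are universal constants $c_1,c_2>0$ such that*

$$c_1e^{-C}\le\kappa(C)\le\mathbb EM_C\le c_2e^{-C}\qquad\text{for all }C\ge0.$$

*Proof sketch.* By (2) and Donsker's theorem, $\sqrt n(\mu_1-\Gamma_1(n))$ is asymptotically distributed as $\sigma M_C$, where $\sigma\le1/2$ is the best arm's standard deviation. Lemma 4.1 turns this into regret bounds. See Appendix B.2. ∎

For greedy play, $M_0$ is half-normal and $\kappa(0)\approx0.34$. To match radius $C$ in the worst case, greedy play must multiply $g$ by a factor of order $e^{2C}$. That multiplies its almost-sure regret on each fixed instance by the same factor. The radius leaves this leading term unchanged (GSA, Theorem 5.1).

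We next consider heavy tails. Put $F(y)=P_1(X\le\mu_1-y)$.

**Theorem 5.2 (Heavy tails).** *Suppose that $\mu_1>\mu_2$, that every arm has a finite moment of some order $p>1$, and that $F$ is regularly varying at infinity with index $-\alpha$, where $\alpha>1$. Then*

$$\mathbb ER^C(T)\sim\frac{\alpha}{\alpha-1}\,w^\alpha\,\Delta_2\,T\,g(T)\,F\big(\Delta_2g(T)\big).$$

*In particular, $\mathbb ER^C(T)/\mathbb ER^0(T)\to w^\alpha$.*

*Proof sketch.* The floor of arm 1 falls below $\mu_2$ because of one very negative reward. The index can reduce that reward's weight by the factor $w$, and no further. See Appendix B.3. ∎

At GSA's recommended radius $C=3$ we have $w\approx0.019$, so the gain is large. Nevertheless the regret is $T/g(T)^{\alpha-1+o(1)}$, which is linear up to logarithmic factors.

## 6 Regret Tails to Second Order

We use the following Cramér condition.

**(S)** There is a $\theta>0$ in the interior of $\{u:\mathbb E_{P_1}e^{-uX}<\infty\}$ such that the law $Q(dx)\propto e^{-\theta x}P_1(dx)$ has mean $\mu_2$.

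Suppose $\mathbb E_{P_1}e^{-uX}$ is finite for all $u>0$, as it is for bounded, nonnegative or Gaussian rewards. Then for $\mu_1>\mu_2$, condition (S) says exactly that $P_1(X<\mu_2)>0$. Under (S), define

$$I=\mathrm{KL}(Q,P_1),\qquad V=\theta^2\operatorname{Var}_Q(X),\qquad\psi_C(n)=In+\sqrt{2CVn}.$$

For a Gaussian best arm with variance $\sigma^2$, we have $I=\Delta_2^2/(2\sigma^2)$ and $V=2I$. The regret beyond the forced budget is

$$Z(T)=\sum_i\Delta_i\big(N_i(T+1)-n_T\big)_+ .$$

It satisfies $Z(T)\le R(T)\le Z(T)+n_T\sum_i\Delta_i$.

**Theorem 6.1 (Two-term tail law).** *Suppose that all arms are light-tailed, that $\mu_1>\mu_2>\mu_j$ for $j\ge3$, and that* (S) *holds. Then for large $T$, uniformly over $x\in[n_T,\,T-(K-1)n_T)$,*

$$\log\mathbb P\big(Z(T)>\Delta_2(x-n_T)\big)=-Ig(x)-\sqrt{2CVg(x)}+O(\log g(x)).$$

*In particular, for every $c\in(0,\Delta_2)$,*

$$\log\mathbb P(R(T)>cT)=-\psi_C\big(g(cT/\Delta_2)\big)+O(\log g(T)). \tag{4}$$

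*Proof sketch.* Up to factors polynomial in $n=g(x)$, the event has the probability of $\{\Gamma_1(n)\le\mu_2\}$. On that event the rewards of arm 1 resemble a sample from $Q$. Their sum must fall a further $z\sqrt{n\operatorname{Var}_Q(X)}$ to cancel the bonus, and each unit costs a factor $e^{-\theta}$. See Appendix B.4. ∎

All six instances in GSA's experiments satisfy these hypotheses. Because the expansion is uniform in $x$, it compares whole distributions.

**Corollary 6.2 (Optimism helps).** *Under the hypotheses of Theorem 6.1, let $C'>C\ge0$. Then $\mathbb EZ^{C'}(T)/\mathbb EZ^C(T)\to0$. If $K=2$, then for all large $T$,*

$$\mathbb P\big(R^{C'}(T)>y\big)\le\mathbb P\big(R^{C}(T)>y\big)\qquad\text{for every }y.$$

Thus greedy forcing is eventually dominated on each such instance, whatever the variances. If the best arm can never look worse than $\mu_2$, a bad run instead requires a lucky rival, and the order reverses.

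**Theorem 6.3 (Optimism hurts).** *Let $K=2$ with bounded rewards, and let $a=\operatorname{ess\,inf}P_1$. Suppose that $\mu_2<a<\operatorname{ess\,sup}P_2$, and that $P_1([a,a+\varepsilon])\ge\varepsilon^b$ for some $b>0$ and all small $\varepsilon$. Let $Q'(dx)\propto e^{\theta'x}P_2(dx)$ have mean $a$, and put $I'=\mathrm{KL}(Q',P_2)$ and $V'=\theta'^2\operatorname{Var}_{Q'}(X)$. Then for large $T$, uniformly over integers $x\in[n_T,T-n_T)$,*

$$\log\mathbb P\big(R(T)>\Delta_2x\big)=-I'x+\sqrt{2CV'x}+O(g(x)\log x).$$

*For $C'>C$ and all large $T$, the regret $R^{C'}(T)$ is stochastically larger than $R^C(T)$.*

*Proof sketch.* The rival's index must stay above $a$ for $x$ samples, and its bonus now shortens the required deviation. See Appendix B.5. ∎

The harm in Theorem 6.3 affects a tail that is exponentially small in $x$. The benefit in Theorem 6.1 affects a tail that is only exponentially small in $g(x)$.

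Finally, we show that the gain in (4) has a necessary price, paid on nearly tied instances. Consider two arms, with arm 2 always returning $\mu_2$, and now allow arm 1 to be the worse arm. Let $\mathcal Q_b$ be the set of non-degenerate laws with mean below $\mu_2$ and standardized third absolute moment at most $b$. A policy *keeps the budget at level $\rho$* if, for every $b$,

$$\liminf_{T\to\infty}\ \inf_{P_1\in\mathcal Q_b}\mathbb P\big(N_1(T+1)\le n_T\big)\ge\rho .$$

**Theorem 6.4 (Lower bound and optimality).** *Let $K=2$ and $P_2=\delta_{\mu_2}$. Then* `EL-F` *keeps the budget at level $\Phi(-\sqrt{2C})$. Conversely, take any policy that keeps the budget at this level. For every light-tailed $P_1$ with $\mu_1>\mu_2$ satisfying* (S), *and every $c\in(0,\Delta_2)$,*

$$\log\mathbb P(R(T)>cT)\ge-\psi_C\big(g(cT/\Delta_2)\big)-o\big(\sqrt{g(T)}\big).$$

*Proof sketch.* The policy must abandon an arm with law $Q$ with probability at least $\Phi(-z)-o(1)$. We change measure to $P_1$ and keep the central-limit term of the likelihood ratio. See Appendix B.6. ∎

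By (4), `EL-F` attains this bound for all such $P_1$ at once.

## 7 Conclusion & Discussion

A fixed radius is invisible in the leading almost-sure regret and in the first-order tail exponent. It nevertheless reduces worst-case regret exponentially in $C$, and under (S) it reduces the probability of a bad run by a factor that diverges with the horizon.

The results have limits. They are asymptotic at fixed $C$, so they do not select a radius for a given horizon or cover growing radii. Theorems 6.1 and 6.3 leave out the boundary case $\operatorname{ess\,inf}P_1=\mu_2$, and exponential left tails for which the tilt in (S) does not exist. Theorem 6.4 assumes a deterministic rival. The optimal trade-off against a random rival remains open.

## Appendix A. Related Work

**Fixed optimism.** The closest result outside GSA is due to Banihashem et al. (2023). For two Bernoulli arms without forced exploration, they show that a constant confidence parameter $\eta$ leaves a failure probability exponentially small in $\eta$, up to constants in the exponent. Theorem 5.1 gives the exact exponent, and for two arms the exact constant, for a scale-free policy with forcing. Running minima of indices are classical in Gittins theory (Weber, 1992), and Bayati et al. (2020) use minima of sample means to study greedy play. Lemma 4.1 adapts that idea to forced exploration.

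**Regret tails.** Fan and Glynn (2025), Simchi-Levi et al. (2023), Panda and Agrawal (2026) and GSA study the first-order behaviour of log-tails, where under (S) a fixed radius has no effect. Our tilting argument follows Bahadur and Ranga Rao (1960). The lower bound adapts Strassen's (1962) second-order form of Stein's lemma. The approximation $B\approx z\hat\sigma\sqrt n$ is standard (Owen, 2001), and Lemma 2.1(b) is a deterministic one-sided form of it.

**Heavy tails.** Ashutosh et al. (2021) and Genalti and Metelli (2026) handle unknown heavy tails with robust estimators. Theorem 5.2 shows that a fixed EL radius cannot replace them. Its proof uses the single-big-jump method (Nagaev, 1979).

## Appendix B. Deferred Proofs

When only one arm is involved we drop its label. We write $S_k$ for the sum of its first $k$ rewards and $B_k=kU_k-S_k$ for its bonus.

### B.1 Preliminary lemmas

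**Proof of Lemma 2.1.** Part (a) is quoted from GSA.

(b) We may assume $C,v>0$. Let $h_s$ be the clipped values and $\bar h$ their mean. Put

$$\lambda=\frac{z}{\sqrt{nv}+z\ell},\qquad q_s=1+\lambda(h_s-\bar h)\ge1-\lambda\ell>0.$$

Differentiation shows that $\log(1+u)\ge u-u^2/(2(1-\lambda\ell))$ for $u\ge-\lambda\ell$. Hence

$$-\sum_s\log q_s\le\frac{\lambda^2nv}{2(1-\lambda\ell)}\le\frac{z^2}2=C,$$

so these weights are feasible. Both $h_s$ and $x_s-h_s$ are non-decreasing functions of $x_s$, so their empirical covariance is nonnegative. Therefore

$$B\ge\lambda\sum_s(h_s-\bar h)x_s\ge\lambda nv\ge z\sqrt{nv}-z^2\ell .$$

(c) Feasible weights satisfy $\sum_s(q_s-1-\log q_s)\le C$, and every term is nonnegative. So $q_s\in[w,\bar w]$. On that interval, $q-1-\log q\ge(q-1)^2/(2\bar w^2)$. ∎

We use two standard facts about the partial sums $S_n$ of i.i.d. variables.

**(F1)** Suppose the summands are centered and non-degenerate, with a finite third moment. By the Berry–Esseen theorem, for large $n$, the sum $S_n$ lies in a given interval of length $\log n$ within $O(\sqrt n)$ of zero with probability at least $c\log n/\sqrt n$.

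**(F2)** For any Borel set $J$,

$$\mathbb P\big(S_n\in J,\ S_k\ge kS_n/n\text{ for all }k\le n\big)\ge\mathbb P(S_n\in J)/n.$$

Indeed, some cyclic shift of the summands keeps the path on or above its chord.

**Lemma B.1.** *If $K=2$ and $T$ is large, then $N_i(T+1)\ge n_T$ for both arms on every run.*

*Proof.* Some arm has at least $T/2$ pulls. Its last pull occurs in an index round $t\ge T/2$. The other arm therefore ends with at least $g(t)+T-t$ pulls. By (1), $g(T)-g(t)\le(T-t)g(T)/T\le T-t$. ∎

### B.2 Worst-case regret

For a law on $[0,1]$ with mean $\mu$ and an integer $L\ge1$, put

$$G_n=\sqrt n\,(\mu-\Gamma(n)),\qquad G_{n,L}=\max_{n\le k\le Ln}\sqrt n\,(\mu-U_k).$$

Let $M_{C,L}$ be defined as $M_C$ is, with $s$ restricted to $[1,L]$.

**Lemma B.2.** *We have $G_n\ge0$ almost surely and $\mathbb P(G_n>y)\le e^{-2y^2}$ for $y>0$. If $n\to\infty$ along a sequence of laws whose standard deviations tend to $\sigma$, then $G_{n,L}\Rightarrow\sigma M_{C,L}$ and $G_n\Rightarrow\sigma M_C$.*

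*Proof.* By (2), $U_k\to\mu$ almost surely, so $G_n\ge0$. The tail bound follows from $U_k\ge\hat m_k$ and Hoeffding's maximal inequality. That inequality also gives $\sup_{k\ge n}|\hat\sigma_k-\sigma|\to0$ in probability. By (2),

$$\sqrt n\,(\mu-U_k)=\frac nk\left(\frac{k\mu-S_k}{\sqrt n}-z\hat\sigma_k\sqrt{\frac kn}+O(n^{-1/2})\right).$$

Donsker's theorem for bounded triangular arrays now gives the first limit. When $\sigma=0$, use Kolmogorov's inequality instead.

Finally, $0\le G_n-(G_{n,L})_+\le G_{Ln}/\sqrt L$, and the right side tends to zero in probability as $L\to\infty$, uniformly in $n$ and in the law. Since $(M_{C,L})_+\uparrow M_C$, the second limit follows. ∎

**Proof of Theorem 5.1.**

*Upper bounds.* Apply Lemma 4.1(c) with $T_0=T/g(T)$ and $\varepsilon=1/g(T)$. By (2) and Hoeffding's inequality, $\sum_k\mathbb P(U_{i,k}>\mu_i+\varepsilon)=O(\varepsilon^{-2})$ uniformly over instances. The expected number of exceptional rounds is therefore uniformly $O(T/g(T))$.

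Put $n=\lceil g(T_0)\rceil\sim g(T)$ and form $G_n$ from arm 1. Every other round has $\Delta_{A_t}\le G_n/\sqrt n+\varepsilon$. Hence, uniformly over instances,

$$\frac{\sqrt n}{T}\,\mathbb ER(T)\le\mathbb EG_n+o(1).$$

Take horizons and instances that realize the upper limit. Pass to a subsequence on which the standard deviation of arm 1 tends to some $\sigma\le1/2$. Lemma B.2 gives convergence in law and uniform integrability, so $\mathbb EG_n\to\sigma\mathbb EM_C\le\mathbb EM_C/2$.

For $K=2$, put $\delta_T=\sqrt n\Delta_2$. The same argument gives

$$\frac{\sqrt n}{T}\,\mathbb ER(T)\le\delta_T\,\mathbb P\big(G_n\ge\delta_T-\varepsilon\sqrt n\big)+o(1).$$

Pass to a further subsequence with $\delta_T\to\delta\in[0,\infty]$. If $\delta$ is $0$ or $\infty$, the right side tends to zero, in the latter case by the tail bound. Otherwise its upper limit is at most $\delta\,\mathbb P(\sigma M_C\ge\delta)\le\kappa(C)/2$.

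*Lower bound.* Put $n=n_T$. Let arm 1 be Bernoulli$(1/2)$, and let all other arms be constant and equal to $1/2-\delta/(2\sqrt n)$. If $G_{n,L}>\delta/2$, Lemma 4.1(b) gives $N_1(T+1)\le Ln=o(T)$. By Lemma B.2, the lower limit is at least $(\delta/2)\mathbb P(M_{C,L}>\delta)$. Let $L\to\infty$ and take the supremum over $\delta$.

*Monotonicity.* Let $C'>C$. The function $\delta\mapsto\delta\mathbb P(M_{C'}\ge\delta)$ is upper semicontinuous and vanishes at $0$ and $\infty$, so it has a maximizer $\delta>0$. We have $M_C\ge M_{C'}$ pathwise. By time inversion, $M_C=\max_{0\le u\le1}(\tilde W(u)-\sqrt{2Cu})$ for a Brownian motion $\tilde W$. The event $\{M_{C'}<\delta<M_C\}$ is then a nonempty open set of paths, so it has positive probability. Thus $\kappa(C)>\kappa(C')$.

*Order in $C$.* The process $Y(r)=e^{-r/2}W(e^r)$ is stationary Gaussian with covariance $e^{-|r|/2}$. Pickands' (1969) theorem gives

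$$H(y):=\mathbb P\Big(\max_{0\le r\le2}Y(r)>y\Big)\sim\frac{ye^{-y^2/2}}{\sqrt{2\pi}}\qquad(y\to\infty).$$

So $H(y)$ is within universal factors of $(1+y)e^{-y^2/2}$ on $[0,\infty)$. Now $M_C>\delta$ exactly when $Y(r)>z+\delta e^{r/2}$ for some $r\ge0$. Hence

$$H(z+e\delta)\le\mathbb P(M_C>\delta)\le\sum_{j\ge0}H(z+e^j\delta).$$

Taking $\delta=1/(1+z)$ on the left gives $\kappa(C)\ge c_1e^{-z^2/2}$. Integrating on the right gives

$$\mathbb EM_C\le\sum_{j\ge0}e^{-j}\int_z^\infty H(y)\,dy\le c_2e^{-z^2/2}.$$

Markov's inequality gives $\kappa(C)\le\mathbb EM_C$. ∎

### B.3 Heavy tails

Translate so that $\mu_1=0$, and take $p\in(1,2)$. For $d>0$ put $\pi_n(d)=\frac{\alpha}{\alpha-1}nF(nd/w)$.

**Lemma B.3.** *For arm 1 and every $d>0$,*

$$\limsup_{n\to\infty}\frac{\mathbb P(\Gamma(n)\le-d)}{\pi_n(d)}\le1\le\lim_{L\to\infty}\liminf_{n\to\infty}\frac{\mathbb P(\min_{n\le k\le Ln}U_k\le-d)}{\pi_n(d)} .$$

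*Proof.* Fix a small $\varepsilon>0$. Let $m'_k$ be the mean of the first $k$ rewards after one smallest reward is removed.

*Step 1: removing one reward is enough.* We claim that

$$\mathbb P(\exists k\ge n:\ m'_k<-\varepsilon)=o(nF(n)). \tag{5}$$

Choose $b>0$ with $\mathbb E\min(X,b)\ge-\varepsilon/4$, and put $r=3(\alpha+1)/\varepsilon$ and $\gamma=(p-1)/(2r)$. For large $N$, let $Y_s$ be $X_s$ clipped to $[-\gamma N,b]$, and let $\lambda=r\log N/N$. Then $\mathbb EY^2=O(N^{2-p})$ and $e^{\lambda\gamma N}=N^{(p-1)/2}$, so

$$\mathbb Ee^{-\lambda Y}\le1+\lambda\varepsilon/4+\lambda^2e^{\lambda\gamma N}\,\mathbb EY^2\le e^{\lambda\varepsilon/3}.$$

For each $k\in[N,2N]$, Chernoff's bound gives $\mathbb P(\sum_{s\le k}Y_s\le-2\varepsilon k/3)\le N^{-\alpha-1}$.

If at most one of the first $2N$ rewards is below $-\gamma N$, then $(k-1)m'_k\ge\sum_{s\le k}Y_s-b$. Therefore

$$\mathbb P(\exists k\in[N,2N]:\ m'_k<-\varepsilon)\le(2NF(\gamma N))^2+2N^{-\alpha}.$$

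Both terms are regularly varying with index below $1-\alpha$. Summing over $N=2^jn$ proves (5).

*Step 2: upper bound.* Take $w'\in(w,1)$, or $w'=1$ if $C=0$. Give the smallest reward weight $w'$ and each other reward weight $1+(1-w')/(k-1)$. These weights are feasible for large $k$: they are uniform if $C=0$, and otherwise $-\sum_s\log q_s\to w'-1-\log w'<C$. Thus

$$U_k\ge\frac{w'}k\min_{s\le k}X_s+\Big(1-\frac{w'}k\Big)m'_k .$$

If $\Gamma(n)\le-d$, then $U_k\le-d+\varepsilon$ for some $k\ge n$. Outside the event in (5), this forces $X_s\le-(s\vee n)d'$ for some $s$, where $d'=(d-2\varepsilon)/w'$. By Karamata's theorem,

$$\sum_{s\ge1}F\big((s\vee n)d'\big)\sim\frac\alpha{\alpha-1}\,nF(nd').$$

Let $\varepsilon\downarrow0$ and $w'\downarrow w$.

*Step 3: lower bound.* For $s\le Ln$ put $k=s\vee n$. With sums over $j\le k$, $j\ne s$, define

$$E_s=\{X_s\le-k(d+\varepsilon)/w\},\qquad H_s=\Big\{\sum X_j+\bar wz\Big(\sum X_j^2\Big)^{1/2}\le\varepsilon k\Big\}.$$

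On $E_s\cap H_s$, Lemma 2.1(c) and the Cauchy–Schwarz inequality give $U_k\le-d$. The two events are independent. Since $(\sum X_j^2)^{1/2}\le(\sum|X_j|^p)^{1/p}$, the law of large numbers gives $\mathbb P(H_s)\to1$ uniformly in $s$.

By Bonferroni's inequality, the union of the events $E_s\cap H_s$ has probability at least $(1-o(1))\Sigma-\Sigma^2$, where

$$\Sigma=\sum_{s\le Ln}\mathbb P(E_s)\sim nF\big(n(d+\varepsilon)/w\big)\Big(1+\int_1^Lu^{-\alpha}du\Big)\to0 .$$

Let $\varepsilon\downarrow0$ and $L\to\infty$. ∎

**Proof of Theorem 5.2.** By regular variation, the claim is that $\mathbb ER(T)\sim\Delta_2T\pi_{n_T}(\Delta_2)$. By the strong law, for every $\mu'<\mu_2$,

$$\mathbb P(\Gamma_2(r)>\mu')\to1\qquad(r\to\infty). \tag{6}$$

*Lower bound.* Suppose that $U_{1,k}\le\mu_2-\varepsilon$ for some $k\in[n_T,Ln_T]$, and that $\Gamma_2(g(n_T))>\mu_2-\varepsilon$. Lemma 4.1(b) then gives $R(T)\ge\Delta_2(T-Ln_T)$. The two events are independent. Apply Lemma B.3 and (6), and let $L\to\infty$ and $\varepsilon\downarrow0$.

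*Upper bound.* Apply Lemma 4.1(c) with $T_0=T/(\log T)^{\alpha\beta+1}$ and a small fixed $\varepsilon$. The von Bahr–Esseen inequality states that $\mathbb E|\sum\xi_s|^p\le2\sum\mathbb E|\xi_s|^p$ for independent centered $\xi_s$. With (3) and Markov's inequality, it gives $\mathbb P(U_{i,k}>\mu_i+\varepsilon)=O(k^{1-p})$. So the exceptional rounds cost $O(T_0+T^{2-p})$. This is $o(T\pi_{n_T}(\Delta_2))$, because $nF(n)\ge n^{-\alpha}$ for large $n$.

Any other round incurs regret only if $\Gamma_1(g(T_0))\le\mu_2+\varepsilon$. It incurs more than $\Delta_2$ only if also $\Gamma_2(g(T_0))\le\mu_j+\varepsilon$ for some $\mu_j<\mu_2$. The second event is independent of the first, and for small $\varepsilon$ its probability tends to zero by (6). Since $g(T_0)\sim g(T)$, Lemma B.3 gives

$$\mathbb ER(T)\le(1+o(1))\,\Delta_2T\,\pi_{n_T}(\Delta_2-\varepsilon).$$

Let $\varepsilon\downarrow0$. ∎

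### B.4 The two-term tail law

Translate so that $\mu_2=0$, and put $\sigma^2=\operatorname{Var}_Q(X)>0$. The law $Q$ is centered and light-tailed, and $dP_1/dQ=e^{\theta x-I}$. So for any event $E$ determined by the first $k$ rewards of arm 1,

$$\mathbb P(E)=e^{-kI}\,\mathbb E_Q\big[e^{\theta S_k}\mathbf 1_E\big]. \tag{7}$$

In this notation, $\psi_C(n)=In+\theta z\sigma\sqrt n$.

**Lemma B.4.** *There is a constant $A$ such that, for all large $n$,*

$$n^{-A}e^{-\psi_C(n)}\le\mathbb P(U_{1,n}<-1/n)\le\mathbb P(\Gamma_1(n)\le1/n)\le n^Ae^{-\psi_C(n)} .$$

*Proof.* *Upper bound.* We first show that, for large $k$,

$$\mathbb E_Qe^{-\theta B_k}\le k^Ae^{-\theta z\sigma\sqrt k}. \tag{8}$$

Clip the rewards to $[-b\log k,b\log k]$. Choose $b$ so large that the standard deviation $\sigma_k$ of a clipped reward under $Q$ satisfies $|\sigma_k-\sigma|\le1/k$. Let $Y_s$ be the clipped rewards minus their expectation, and let $v$ be their empirical variance. Then

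$$\sqrt k\,(\sigma_k-\sqrt v)\le\frac{\sqrt k\,(\sigma_k^2-v)_+}{\sigma_k}=\frac{(D_1+D_2)_+}{\sigma_k},$$

where $D_1=k^{-1/2}\sum_s(\sigma_k^2-Y_s^2)$ and $D_2=\sqrt k\,\bar Y^2$.

Fix $\lambda>0$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb E_Qe^{\lambda D_1}\le\exp(\lambda^2\mathbb E_QY^4/2)=O(1)$. Hoeffding's inequality gives

$$Q(D_2>y)\le2\exp\big(-y\sqrt k/(2b^2\log^2k)\big),$$

so $\mathbb E_Qe^{\lambda D_2}=O(1)$ as well. By the Cauchy–Schwarz inequality, $\mathbb E_Q\exp(\theta z\sqrt k(\sigma-\sqrt v))=O(1)$. Lemma 2.1(b) gives $B_k\ge z\sqrt{kv}-4Cb\log k$, and (8) follows.

On $\{U_k\le\varepsilon\}$ we have $S_k\le k\varepsilon-B_k$. By (7) and (8),

$$\mathbb P(\Gamma_1(n)\le1/n)\le\sum_{k\ge n}\mathbb P(U_k\le2/n)\le\sum_{k\ge n}k^Ae^{2\theta k/n-\psi_C(k)} .$$

For large $n$, successive terms have ratio at most $e^{-I/2}$. This proves the upper bound.

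*Lower bound.* For a large constant $b$, consider the event

$$\max_{s\le n}|X_s|\le b\log n,\qquad\sum_{s\le n}X_s^2\le n\sigma^2+\sqrt n\log n .$$

Under $Q$ it fails with probability $O(n^{-1/2})$, by light tails and the Berry–Esseen theorem applied to $X_s^2$. (If $X_s^2$ is constant, the second condition always holds.) On this event, Lemma 2.1(a) gives $B_n\le z\sigma\sqrt n+A\log n$.

By (F1), with $Q$-probability at least $n^{-1/2}$ this event holds together with

$$S_n+z\sigma\sqrt n+A\log n+1\in[-\log n,0).$$

Then $nU_n<-1$ and $S_n\ge-z\sigma\sqrt n-O(\log n)$. Now apply (7). ∎

**Proof of Theorem 6.1.** Since $x\ge n_T$, the value $x$ is large whenever $T$ is.

*Upper bound.* Put $\eta=1/g(x)$ and $D=\sum_{j\ge3}\Delta_j/\Delta_2$. Let $E$ be the event that $U_{j,k}\le\mu_j+\eta$ for all $j\ge2$ and all $k\ge\eta x-1$. By (3), a violation requires

$$\hat m_{j,k}-\mu_j>\eta/2\qquad\text{or}\qquad\bar wz\max_{s\le k}|X_{j,s}-\mu_j|>\eta\sqrt k/2.$$

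The arms are light-tailed and $g$ is polylogarithmic, so

$$\mathbb P(E^c)\le A\sum_{k\ge\eta x-1}\big(e^{-c\eta^2k}+ke^{-c\eta\sqrt k}\big)\le e^{-x^{1/3}}.$$

This is negligible. Suppose now that $E$ holds and $Z(T)>\Delta_2(x-n_T)$. There are two cases.

*Case 1: some $j\ge3$ has $N_j(T+1)>\max(n_T,\eta x)$.* Fix $\mu'$ with $\mu_3<\mu'<0$. Lemma 4.1(a), applied to the last pull of arm $j$, gives $\Gamma_1(g(\eta x))\le\mu_3+\eta<\mu'$. By (7), $\mathbb P(\hat m_{1,k}\le\mu')\le e^{-k(I+\theta|\mu'|)}$. Since $g(\eta x)\sim g(x)$, summing over $k$ shows that this case has probability $o(e^{-\psi_C(g(x))})$.

*Case 2: there is no such $j$.* Then $(N_j(T+1)-n_T)_+\le\eta(x-n_T)$ for all $j\ge3$. Hence

$$N_2(T+1)>n_T+(1-D\eta)(x-n_T)\ge\max\big(n_T,(1-D\eta)x\big).$$

The last pull of arm 2 occurs in a round $t\ge(1-D\eta)x$, and $g(t)\ge g(x)-D$ by (1). Lemma 4.1(a) gives $\Gamma_1(g(x)-D)\le\eta$. Lemma B.4 with $n=\lfloor g(x)-D\rfloor$ bounds the probability by $\exp(-\psi_C(g(x))+O(\log g(x)))$.

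*Lower bound.* Put $t_0=\min(T,\lceil x+2Kg(x)\rceil)$ and $n=\lceil g(t_0)\rceil$. By (1), $n=g(x)+O(1)$. For either value of the minimum, $t_0-(K-1)n>x$. Consider the event

$$U_{j,n}<-1/n\ \text{ for all }j\ne2,\qquad\inf_k\hat m_{2,k}\ge-1/n .$$

On it, Lemma 4.1(b) gives $N_j(t_0+1)\le n$ for all $j\ne2$. So $N_2(T+1)>x$, and $Z(T)>\Delta_2(x-n_T)$.

The conditions on different arms are independent. The condition on arm 1 is handled by Lemma B.4. Those on arms $j\ge3$ have probability tending to one, by (3). For arm 2, light tails give $\mathbb P(\hat m_{2,k}<-1/n)\le e^{-ck/n^2}$. Using (F2) for the first $n^3$ rewards and a union bound afterwards,

$$\mathbb P\Big(\inf_k\hat m_{2,k}\ge-1/n\Big)\ge\frac{1-e^{-cn}}{n^3}-\sum_{k>n^3}e^{-ck/n^2}\ge\frac1{2n^3}.$$

Multiplying these probabilities proves the lower bound.

Finally, (4) follows from $R(T)=Z(T)+O(n_T)$. Indeed, by (1), changing $x=cT/\Delta_2$ by $O(n_T)$ changes $g(x)$ by $O(1)$. ∎

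**Proof of Corollary 6.2.** Put $y_T=\Delta_2(T-Kn_T)$. In Theorem 6.1 we have $g(x)\ge g(n_T)\to\infty$. So there is a sequence $\varepsilon_T\to0$ such that

$$\mathbb P\big(Z^{C'}(T)>y\big)\le\varepsilon_T\,\mathbb P\big(Z^C(T)>y\big)\qquad\text{for all }y\in[0,y_T).$$

Tails are non-increasing and $Z(T)\le\Delta_KT$. Hence

$$\mathbb EZ^{C'}(T)\le\frac{\Delta_KT}{y_T}\int_0^{y_T}\mathbb P\big(Z^{C'}(T)>y\big)\,dy\le A\varepsilon_T\,\mathbb EZ^C(T).$$

For $K=2$, Lemma B.1 gives $R(T)=\Delta_2n_T+Z(T)$ and $Z(T)\le y_T$. The comparison of tails therefore covers every level. ∎

### B.5 The reversed order

**Proof of Theorem 6.3.** Translate so that $a=0$, and put $\sigma^2=\operatorname{Var}_{Q'}(X)>0$. Here $\theta'>0$. For events determined by the first $x$ rewards of arm 2,

$$\mathbb P(E)=e^{-xI'}\,\mathbb E_{Q'}\big[e^{-\theta'S_x}\mathbf 1_E\big]. \tag{9}$$

*Upper bound.* Every index of arm 1 is nonnegative. By Lemma 4.1(a), $N_2(T+1)>x$ therefore implies $U_{2,x}\ge0$, that is, $-S_x\le B_x$. By (2) and concavity of the square root,

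$$B_x\le z\sigma\sqrt x+\frac{z}{2\sigma\sqrt x}\sum_{s\le x}(X_s^2-\sigma^2)+O(1).$$

Hoeffding's lemma gives $\mathbb E_{Q'}e^{\theta'B_x}\le Ae^{\theta'z\sigma\sqrt x}$. With (9), this is the upper bound.

*Lower bound.* Put $t_0=\min(T,2x)$ and $n=\lceil g(t_0)\rceil=O(g(x))$, so that $x+n<t_0$. The first $n$ rewards of arm 1 are all at most $1/x$ with probability at least $x^{-bn}$. Suppose this happens, together with

$$E=\{U_{2,k}>1/x\text{ for all }k\le x\}.$$

Up to round $t_0$, arm 1 cannot then receive an $(n+1)$-th pull while arm 2 has at most $x$ pulls. Since $x+n<t_0$, it follows that $N_2(t_0+1)>x$.

It remains to bound $\mathbb P(E)$ from below. We work under $Q'$. Choose $d>0$ with $Q'(X\ge d)>0$. Put $L=\lceil A_1\log x\rceil$, with $A_1$ chosen below, and $x'=x-L$. Let $S'_j$ be the sum of rewards $L+1,\dots,L+j$, and let $\Sigma_j$ be the sum of their squared deviations from their own mean. We impose three conditions.

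1. The first $L$ rewards are at least $d$. This has probability $x^{-O(1)}$ and is independent of the other two conditions.
2. $S'_{x'}+z\sigma\sqrt{x'}\in[0,\log x']$, and $S'_j\ge jS'_{x'}/x'$ for all $j\le x'$. By (F1) and (F2), this has probability at least $x^{-3/2}$. It implies $S'_j\ge-z\sigma\sqrt j$.
3. $\Sigma_j\ge j\sigma^2-A_2\sqrt j\log x$ for all $j\le x'$. For large $A_2$, this fails with probability at most $x^{-2}$, by Hoeffding's inequality for the rewards and their squares.

All three hold with probability at least $x^{-O(1)}$. Suppose they do.

For $k\le L$ we have $U_{2,k}\ge d>1/x$. For $k=L+j$ we have $k\hat\sigma_k^2\ge\Sigma_j$. So (2) gives $B_k\ge z\sigma\sqrt j-A_3\log x$, where $A_3$ does not depend on $A_1$. For large $A_1$,

$$kU_{2,k}=S_k+B_k\ge dL-A_3\log x>1 .$$

Thus $E$ holds. Also $S_x\le-z\sigma\sqrt x+O(\log x)$, so (9) gives

$$\mathbb P(E)\ge\exp\big(-I'x+\theta'z\sigma\sqrt x-O(\log x)\big).$$

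Multiplying by $x^{-bn}$ proves the expansion. The stochastic ordering follows from $g(x)\log x=o(\sqrt x)$ and Lemma B.1. ∎

### B.6 Lower bound and optimality

**Proof of Theorem 6.4.**

*The level of* `EL-F`. Let $P_1\in\mathcal Q_b$ and $n=n_T$. By Lemma 4.1(b), $N_1(T+1)\le n$ whenever $U_{1,n}$ is at most the mean of $P_1$. Standardize $P_1$ to have mean zero and variance one. By Lemma 2.1(a),

$$\sqrt n\,U_{1,n}\le\frac{S_n}{\sqrt n}+z\hat\sigma_n+\frac{4C\max_{s\le n}|X_s|}{\sqrt n}.$$

The third-moment bound makes three limits uniform over $\mathcal Q_b$: the first term is asymptotically standard normal, $\hat\sigma_n\to1$ in probability, and the last term tends to zero in probability. Hence $\mathbb P(U_{1,n}\le0)\ge\Phi(-z)-o(1)$ uniformly.

*The converse.* Use the notation of Appendix B.4. Put $t_0=\lceil cT/\Delta_2\rceil+2n_T$ and $n=n_{t_0}$. For large $T$ we have $t_0\le T$, and $n=g(cT/\Delta_2)+O(1)$ by (1).

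The event $E=\{N_1(t_0+1)\le n\}$ implies $R(T)>cT$. It is determined by the first $n$ rewards of arm 1 and the policy's independent randomization, so (7) applies to it.

For $u$ slightly larger than $\theta$, the laws $Q_u(dx)\propto e^{-ux}P_1(dx)$ belong to a single class $\mathcal Q_b$. They converge to $Q$ in total variation as $u\downarrow\theta$. Taking this limit at each fixed $t_0$, the budget condition gives $Q(E)\ge\Phi(-z)-o(1)$.

Fix $\varepsilon>0$. By the central limit theorem,

$$\liminf_{T\to\infty}Q\big(E\cap\{S_n\ge-(z+\varepsilon)\sigma\sqrt n\}\big)\ge\Phi(-z)-\Phi(-z-\varepsilon)>0 .$$

By (7), $\log\mathbb P(E)\ge-In-(z+\varepsilon)\sqrt{Vn}-O(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
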